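\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Guaranteed lower bounds for nonlinear gradient tracking]
{Guaranteed lower bounds for gradient tracking with monotone time-periodic parabolic equations: a logarithmic duality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guaranteed lower bounds (minorants) are derived for the global minimum of a nonconvex time-periodic optimal control problem whose target is a desired gradient. The state equation is scalar and uniformly parabolic, with a strongly monotone Lipschitz flux. The control is unconstrained, and control and observation act on the whole domain. The minorant is a concave functional of multipliers, and it consists of independent problems on overlapping space-time boxes. If the boxes have size $R$ in the units set by the cost parameter, the best multipliers certify the global minimum up to a relative error $C/\log R$. The constant depends only on the dimension, the contrasts of the coefficients and a scale-invariant constant of the domain. In two space dimensions the order $1/\log R$ is optimal, and for systems of two equations the gap need not tend to zero. For fluxes with a potential, the minimum can be certified to any relative accuracy by one monotone solve and a very large, but parameter-independent, number of exact linear solves on the domain and on each box.
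\end{abstract}

\maketitle

\section{Introduction}

This work concerns guaranteed lower bounds (minorants) for the cost functional
\begin{align}\label{cost}
 \J(y,u)=\frac12\|\nabla y-g_d\|^2+\frac\lambda2\|u\|^2
\end{align}
subject to a nonlinear time-periodic parabolic equation. For linear equations, minorants for \eqref{cost} were introduced by Wolfmayr \cite{W}, following the majorants for state tracking in \cite{LRW} and the elliptic results in \cite{Mali,Wnote}. They are built from approximations of the state, the adjoint state and their fluxes. The motivation comes from electromagnetics. In a planar eddy current model the rotated gradient of the state is the magnetic flux density. In ferromagnetic materials, however, the reluctivity depends on this quantity, see \cite{BLS,Yousept}. The optimization problem is then nonconvex in general, and small residuals in the optimality system no longer certify the optimal value.

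We determine how much of the global minimum $\J^*$ can still be certified by multipliers. The space-time domain is covered by overlapping boxes of size $R$, where the unit of length is proportional to $\sqrt\lambda$ and the unit of time to $\lambda$. The state equation is kept inside each box, and all coupling between boxes is replaced by multipliers $Z$. This gives a concave minorant $\J_R^\ominus(Z)$ that contains no unknown constants. For a scalar, uniformly parabolic equation with strongly monotone Lipschitz flux and an unconstrained distributed control, Theorem \ref{thm:main} states that
\[
 \Big(1-\frac{C}{\log R}\Big)\J^*\le\sup_Z\J_R^\ominus(Z)\le\J^*.
\]
The constant is independent of $\lambda$, the period, the size of the domain and the target. The flux need only be measurable in space and time, and no smallness or second-order condition is imposed. Theorem \ref{thm:sharp} shows that the order $1/\log R$ is attained in two space dimensions. Theorem \ref{thm:comp} turns the estimate into a method of certification for fluxes with a potential. Its work per box is bounded independently of the parameters, although the bound is far too large for practical use.

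The result cannot be explained by a decay of interactions. Without multipliers, the local problems may certify an arbitrarily small fraction of $\J^*$, even for the heat equation (Remark \ref{rem:local}). With multipliers, the gap for a system of two equations can exceed a fixed fraction of $\J^*$ for every $R$ (Proposition \ref{prop:systems}).

Among earlier results on global optimality, Ahmad Ali, Deckelnick and Hinze \cite{ADH} certify stationary points of semilinear elliptic problems when the adjoint state is small enough. Houska and Chachuat \cite{HC} give a complete search method in Hilbert space, with run-time bounds that depend on regularity constants of the whole problem. Convex relaxations of McCormick type are studied in \cite{LM,PM}. Small duality gaps for separable problems go back to Aubin and Ekeland \cite{AE}. They can be obtained by choosing the local variables independently at random when many variables interact through one average \cite{BLOPW}. Here every interface carries its own constraints, so that this averaging is not available. We are not aware of an earlier parameter-uniform estimate of the gap for nonlinear gradient tracking.

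The proof uses several known ideas. Gradients of scalar functions can be laminated in every direction, which is why homogenized scalar integrands are convex, see \cite{Mueller}. Lipschitz truncation \cite{AF} separates oscillations from concentrations \cite{FMP}, and it yields estimates of Meyers type \cite{Meyers} by the method of Lewis \cite{Lewis}. Ordering the translates of scalar functions is familiar from \cite{Moser}, and averaging over shifted grids from \cite{HM}. The sharp rate comes from combining these tools so that the leading errors have amplitudes in a sparse random set of dyadic numbers.

Section \ref{sec:prelim} introduces the problem, and Section \ref{sec:minorant} the minorant. Section \ref{sec:tools} provides the truncation and correction of approximate solutions. The upper estimate of the gap is proved in Section \ref{sec:upper} and its sharpness in Section \ref{sec:sharp}. Section \ref{sec:comp} treats computability, and Section \ref{sec:concl} lists open questions.

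\section{Time-periodic parabolic PDE, the cost functional and preliminary results}\label{sec:prelim}

\subsection{The optimization problem}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain. Put $\TT=\mathbb R/T\mathbb Z$, $Q=\Omega\times\TT$ and $\V=L^2(\TT;H^1_0(\Omega))$. Functions on $Q$ are extended by zero to $\mathbb R^d\times\TT$. We write $\|\cdot\|_S$ for the norm of $L^2(S)$, and we omit $S=Q$. The state equation is
\begin{align}\label{state}
 \sigma\,\partial_ty-\nabla\cdot a(x,t,\nabla y)=u\quad\text{in }Q,\qquad y\in\V .
\end{align}
We assume that $0<\underline\sigma\le\sigma(x)\le\overline\sigma$, that $a$ is measurable in $(x,t)$ with $a(\cdot,0)\in L^2(Q)^d$, and that
\[
 (a(e)-a(e'))\cdot(e-e')\ge\underline\nu|e-e'|^2,\qquad |a(e)-a(e')|\le\overline\nu|e-e'|
\]
for some $\underline\nu>0$. Here and below the arguments $(x,t)$ are suppressed. For every $u\in L^2(Q)$, equation \eqref{state} has a unique solution \cite{Lions}. Given $g_d\in L^2(Q)^d$, let $\J^*$ be the infimum of \eqref{cost} subject to \eqref{state}.

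Since $\Omega$ is bounded and Lipschitz, there is $c_\Omega>0$ such that
\begin{align}\label{thick}
 |q\setminus\Omega|\ge c_\Omega|q|\quad\text{for every axis-parallel cube $q$ with centre outside }\Omega .
\end{align}
This constant is invariant under dilations, and $c_\Omega=1/2$ is admissible for convex domains. The letter $C$ denotes constants that depend only on $d$, $\overline\sigma/\underline\sigma$, $\overline\nu/\underline\nu$ and $c_\Omega$.

We take $\underline\nu\sqrt\lambda$ as the unit of length and $\underline\sigma\,\underline\nu\lambda$ as the unit of time, and we rescale $\sigma$, $a$, $u$ and $g_d$ accordingly. This multiplies $\J$ by a constant and leads to
\[
 \lambda=\underline\sigma=\underline\nu=1,
\]
which is assumed from now on. We write $L$ for the rescaled $\overline\nu$.

\subsection{Fields}

A \emph{field} is a triple $X=(e,\tau,u)\in L^2(Q)^{2d+1}$. Let $\X$ be the closed subspace of fields that have a \emph{potential} $y\in\V$, meaning that
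\begin{align}\label{balance}
 e=\nabla y,\qquad\sigma\partial_ty-\nabla\cdot\tau=u .
\end{align}
The \emph{defect} of a field is $\tau-a(e)$, and the field is \emph{exact} if its defect vanishes. Set
\[
 j(X)=\tfrac12|e-g_d|^2+\tfrac12u^2,\qquad\J_S(X)=\int_{S\cap Q}j(X),\qquad\J=\J_Q .
\]
Thus $\J^*$ is the infimum of $\J$ over the exact fields in $\X$. Any two exact fields satisfy
\begin{align}\label{coercive}
 |X-X'|^2\le C\,(j(X)+j(X'))\quad\text{pointwise}.
\end{align}
If $y,\zeta\in\V$ and $\sigma\partial_ty,\sigma\partial_t\zeta\in\V'$, then Fourier expansion in time gives
\begin{align}\label{skew}
 \langle\sigma\partial_ty,\zeta\rangle=-\langle\sigma\partial_t\zeta,y\rangle .
\end{align}
The orthogonal complement of $\X$ is
\begin{align}\label{perp}
 \X^\perp=\{(\rho,\nabla\zeta,-\zeta):\ \zeta\in\V,\ \rho\in L^2(Q)^d,\ \sigma\partial_t\zeta-\nabla\cdot\rho=0\}.
\end{align}
Indeed, these fields are orthogonal to $\X$ by \eqref{skew}. Conversely, testing with the fields $(0,\tau,-\nabla\cdot\tau)$ shows that an element of $\X^\perp$ has the form $(\rho,\nabla\zeta,-\zeta)$ with $\zeta\in\V$. Testing with $(\nabla y,0,\sigma\partial_ty)$ for smooth $y$ then gives the equation.

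Two operations produce elements of $\X$. For a Lipschitz function $\varphi$ with compact support in $Q$, the field $G\varphi=(\nabla\varphi,0,\sigma\partial_t\varphi)$ has potential $\varphi$. If $V=(e,\tau,u)$ has potential $v$ and $\chi$ is Lipschitz, then
\[
 \chi\star V=(\chi e+v\nabla\chi,\ \chi\tau,\ \chi u+\sigma v\,\partial_t\chi-\tau\cdot\nabla\chi)
\]
has potential $\chi v$, and
\begin{align}\label{star}
 |\chi\star V-\chi V|\le C|\nabla_{x,t}\chi|\,(|v|+|V|).
\end{align}

\subsection{Cells and boxes}

Divide $\TT$ into $n_T=\max\{1,\lfloor T\rfloor\}$ equal arcs. A \emph{cell} is the product of a unit cube of the lattice $\mathbb Z^d$ and one of these arcs.

Let $R\ge2$ be an integer and $s\in\{0,\dots,R-1\}$. We cut $\mathbb R^d\times\TT$ along the hyperplanes $x_i\in s+R\mathbb Z$. If $n_T\ge R$, we also cut at the times $(s+mR)T/n_T$ with $0\le m<\lfloor n_T/R\rfloor$. The resulting open sets $B=q\times I$ are the \emph{boxes} of the grid $\mathcal B_s$. Here $I$ consists of between $R$ and $2R$ arcs, or $I=\TT$ if $n_T<R$. Let $\Gamma_n$ be the union of the first $n$ layers of cells on both sides of every cut. Then
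\begin{align}\label{shifts}
 \text{a given cell lies in $\Gamma_n$ for at most $2n(d+1)$ values of $s$.}
\end{align}

Let $\X(B)$ be the space of fields on $B\cap Q$ that satisfy \eqref{balance} there, in the sense of distributions, with a potential in $L^2(I;H^1(q))$ that vanishes outside $\Omega$. No condition is imposed on the cuts. Let $\Sol(B)$ be the set of exact fields in $\X(B)$. If $V\in\X(B)$ and $\chi$ has compact support in $B$, then $\chi\star V\in\X$. If moreover $\supp\chi\subset Q$, this remains true after a constant has been subtracted from the potential.

\begin{proposition}\label{prop:poincare}
Let $q$ be a cube of side $h$, and let $I$ be an arc or $\TT$. Let $V\in\X$, or let $V\in\X(B)$ with $q\times I\subset B$. Then its potential satisfies
\[
 \min_{\kappa\in\mathbb R}\|v-\kappa\|_{q\times I}\le C\,(h+|I|+|I|/h)\,\|V\|_{q\times I}.
\]
If the concentric cube of side $h/2$ is not contained in $\Omega$, then $\|v\|_{q\times I}\le Ch\|V\|_{q\times I}$.
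\end{proposition}

\begin{proof}
In the second case $v(t)$ vanishes on a fixed fraction of $q$ by \eqref{thick}, and Poincar\'e's inequality applies. Otherwise take a standard bump function $\varphi\ge0$ in the concentric cube, and put $m(t)=\int\sigma\varphi v(t)\big/\int\sigma\varphi$. Then $\|v(t)-m(t)\|_q\le Ch\|e(t)\|_q$. Equation \eqref{balance} gives $|q|^{1/2}|m'(t)|\le C(\|u(t)\|_q+h^{-1}\|\tau(t)\|_q)$. Now apply Poincar\'e's inequality on $I$ to $m$.
\end{proof}

\section{Guaranteed lower bounds for the cost functional}\label{sec:minorant}

We write $\avg$ for an arithmetic mean. A \emph{multiplier} is a family $Z=(Z_0,\dots,Z_{R-1})$ of fields with $\avg_sZ_s\in\X^\perp$. By \eqref{perp}, this mean is given by an adjoint variable $\zeta$ and a flux $\rho$. Families of fields carry the norm $\|Z\|^2=\avg_s\|Z_s\|^2$.

Every exact $X\in\X$ satisfies $\J(X)=\avg_s\int_Q(j(X)-Z_s\cdot X)$, and its restriction to a box $B$ belongs to $\Sol(B)$. Therefore
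\begin{align}\label{minorant}
 \J^*\ge\J^\ominus_R(Z):=\avg_s\sum_{B\in\mathcal B_s}\ \inf_{X\in\Sol(B)}\int_{B\cap Q}\big(j(X)-Z_s\cdot X\big)
\end{align}
for every $R$ and every multiplier. The minorant is concave in $Z$.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:prelim}, for every integer $R\ge2$ there is a multiplier with $\|Z\|^2\le C\J^*$ and
\[
 \Big(1-\frac C{\log R}\Big)\J^*\le\J^\ominus_R(Z)\le\J^* .
\]
\end{theorem}

The proof is completed in Section \ref{sec:upper}.

\begin{remark}\label{rem:local}
For a linear flux $a(e)=\nu e$ the gap is zero. One takes $Z_s=(\nabla y-g_d-\nu\nabla p,\nabla p,-p)$, where $(y,p)$ solves the optimality system of \cite{W}, and minimizes pointwise. Even then the multipliers cannot be omitted. Let $\Omega$ be the disc of radius $\varrho\ge R$ about the origin, $a(e)=e$ and $g_d=(-x_2,x_1)$. The target is divergence free, so $\J^*=\|g_d\|^2/2=\pi T\varrho^4/4$. Affine states on the interior boxes and the zero state on the others give $\J_R^\ominus(0)\le CTR\varrho^3$. Hence $\J_R^\ominus(0)/\J^*\to0$ as $\varrho\to\infty$.
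\end{remark}

\section{Truncation and correction of fields}\label{sec:tools}

In this section and the next, Lebesgue measure is normalized so that a cell has volume one. This affects neither Proposition \ref{prop:poincare} nor Theorem \ref{thm:main}.

We identify the set of cells with $\mathbb Z^d\times\mathbb Z/n_T\mathbb Z$, equipped with the maximum distance. Cells at distance at most one are \emph{neighbours}. The counting measure $\#$ is doubling, uniformly in $n_T$. For a function $g\ge0$ on the cells, let $\M g(c)$ be the supremum of its means over the balls of radius $n\ge0$ centred at $c$. The operator $\M$ is bounded on $\ell^q$, uniformly for $3/2\le q\le5/2$, see \cite[Chapter 2]{Heinonen}. By doubling there is $C_1\ge1$ such that $\M g(c')\le C_1\M g(c)$ for neighbours $c,c'$.

For a function $m$ on the cells, let $\I m$ be the continuous multilinear interpolant of its values at the cell centres. It is constant in time if $n_T=1$. On a cell $c$ it depends only on the values at the neighbours of $c$.

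\subsection{Lipschitz truncation}

Call a cell \emph{inner} if the open cube of side $3$ concentric with its spatial cube lies in $\Omega$, and \emph{outer} otherwise. If $m$ vanishes on the outer cells, then $\I m$ has compact support in $Q$.

\begin{proposition}\label{prop:trunc}
Let $V\in\X$ have potential $v$, let $g\in\ell^2$ satisfy $g(c)\ge\|V\|_c$, and let $H>0$. Put
\[
 O=\{\M g>H\},\qquad O^+=\{\M g>H/C_1\}.
\]
There are a field $V^H\in\X$ with potential $v^H$ and a $C_2H$-Lipschitz function $f$ on the cells, vanishing on the outer cells, with the following properties.
\begin{enumerate}
\item[(a)] $V^H=V$ on every cell outside $O^+$.
\item[(b)] $\|V^H\|_c+\|v^H-\I f\|_c\le CH$ for every cell $c$.
\item[(c)] $\|v-v^H\|\le Cn\|g\|_{\ell^2}$ if a ball of radius $n\ge1$ contains at least $2\,\#O$ cells.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m(c)$ be the mean of $v$ over $c$ if $c$ is inner, and zero if $c$ is outer. Let $\partial m(c)$ be the maximum of $|m(c')-m(c)|$ over the neighbours $c'$ of $c$. Proposition \ref{prop:poincare}, used with $h=3$ and, for outer cells, with $h=7$, gives
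\[
 \partial m(c)+\|v-m(c)\|_c\le C\sum_{\dist(c',c)\le4}g(c').
\]
Hence $\M(\partial m)\le C\M g$. Moreover, $\widehat V=V-G\I m$ and its potential $\widehat v=v-\I m$ satisfy
\begin{align}\label{hat}
 \|\widehat V\|_c+\|\widehat v\|_c\le C\M g(c).
\end{align}

Let $m_{c,n}$ be the mean of $m$ over the ball of radius $n$ about $c$. By the discrete Poincar\'e inequality, the mean of $|m-m_{c,n}|$ over this ball is at most $Cn\M g(c)$. Summing over dyadic radii yields $|m(c)-m_{c,n}|\le Cn\M g(c)$, and then
\[
 |m(c)-m(c')|\le C\dist(c,c')\,(\M g(c)+\M g(c')).
\]
Suppose that $c'$ is outer and $n=\dist(c,c')\ge1$. By \eqref{thick}, $m$ vanishes on a fixed fraction of the ball of radius $2n+3$ about $c$. Thus $|m_{c,2n+3}|\le Cn\M g(c)$, and so $|m(c)|\le Cn\M g(c)$.

It follows that $m$ is $C_2H$-Lipschitz on the set of cells that are outer or lie outside $O$. Let $f$ be an extension to all cells with the same Lipschitz constant. Set
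\[
 \psi=\I(1-\one_O),\qquad V^H=G\I f+\psi\star\widehat V .
\]
A cell outside $O^+$ has no neighbour in $O$, which proves (a). If $\psi$ does not vanish on $c$, then $\M g(c)\le C_1H$. So (b) follows from \eqref{star} and \eqref{hat}.

Finally, $v-v^H=\I(m-f)+(1-\psi)\widehat v$. The function $m-f$ is supported in $O$, and $\partial(m-f)\le C\M g$. Under the hypothesis of (c) it vanishes on at least half of every ball of radius $n$. Poincar\'e's inequality on a covering by such balls with bounded overlap gives $\|m-f\|_{\ell^2}\le Cn\|\M g\|_{\ell^2}$. Together with \eqref{hat} this proves (c).
\end{proof}

\subsection{Removal of the defect}

Write $\|V\|_{(q)}=(\sum_c\|V\|_c^q)^{1/q}$. The following correction changes the control as well as the state.

\begin{proposition}\label{prop:correct}
There is $\delta\in(0,1/2]$, with the same dependence as $C$, for which the following holds. For every $X\in\X$ with defect $r$ there is a linear operator $\mathcal T:L^2(Q)^d\to\X$ such that $X+\mathcal Tr$ is exact and
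\[
 \|\mathcal Th\|_{(q)}\le C\|h\|_{(q)}\qquad\text{for all }h\text{ and }q\in\{2-\delta,\,2,\,2+\delta\}.
\]
\end{proposition}

\begin{proof}
Let $X=(e,\tau,u)$, $\alpha(\xi)=a(e+\xi)-a(e)$ and $\mu=L^2$. For $(z,p)\in\V^2$ consider the system
\begin{align}\label{system}
 \sigma\partial_tz-\nabla\cdot(\alpha(\nabla z)-h)+p=0,\qquad\sigma\partial_tp-\Delta(z-\mu p)=0 .
\end{align}
If vectors satisfy $\alpha\cdot\xi\ge|\xi|^2$ and $|\alpha|\le L|\xi|$, then writing $\mu\eta=\xi-(\xi-\mu\eta)$ gives
\begin{align}\label{algebra}
 \alpha\cdot\eta+|\xi-\mu\eta|^2\ge\frac{|\xi|^2}{L^2}-\frac{|\xi|\,|\xi-\mu\eta|}L+|\xi-\mu\eta|^2\ge\frac{|\xi|^2+|\eta|^2}C .
\end{align}
Test the first equation with $p'$ and the second with $z'-\mu p'$, and add. By \eqref{skew} the time derivatives give a skew-symmetric form in $(z,p)$ and $(z',p')$. By \eqref{algebra} the other terms give a strongly monotone Lipschitz operator on $\V^2$. Galerkin approximation by trigonometric polynomials in time and Minty's argument therefore provide a unique solution, cf.\ \cite{Lions}. The field $Y=(\nabla z,\alpha(\nabla z)-h,-p)$ belongs to $\X$, and $X+Y$ is exact if $h=r$.

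For the solution with $h=r$, put $\xi=\nabla z$, $\alpha=\alpha(\xi)$ and
\[
 A=|\xi|^{-2}\big((\alpha\cdot\xi)\,\mathrm{Id}+\alpha\otimes\xi-\xi\otimes\alpha\big),
\]
with $A=\mathrm{Id}$ where $\xi=0$. Then $A\xi=\alpha$, $A\eta\cdot\eta\ge|\eta|^2$ and $|A\eta|\le L|\eta|$. From now on we replace $\alpha(\nabla z)$ by $A\nabla z$, both in \eqref{system} and in $Y$, and we define $\mathcal Th=Y$. This operator is linear, and $X+\mathcal Tr$ is exact.

To prove the estimates, let $h\ne0$ and set
\[
 V=Y-\tfrac\mu2\big(\nabla p,\nabla(z-\mu p),0\big)\in\X,\qquad Z=\big(\nabla(z-\mu p),\nabla p,-p\big)\in\X^\perp .
\]
Then $Z\cdot V=A\nabla z\cdot\nabla p+|\nabla(z-\mu p)|^2+p^2-h\cdot\nabla p$. Put $g(c)^2=\|V\|_c^2+\|Z\|_c^2+\|h\|_c^2$. We have $\|Y\|_c\le Cg(c)$, and \eqref{algebra} gives
\begin{align}\label{cellenergy}
 g(c)^2\le C\Big(\int_cZ\cdot V+C\|h\|_c^2\Big).
\end{align}
Summation over all cells settles the case $q=2$.

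Now apply Proposition \ref{prop:trunc}. Both $V$ and $V^H$ are orthogonal to $Z$, and $g\le H$ outside $O$. Hence, if $S$ is either $O$ or its complement,
\[
 \Big|\sum_{c\in S}\int_cZ\cdot V\Big|\le CH\sum_{\M g>H/C_1}g .
\]
Sum \eqref{cellenergy} over $S$. For $S=O$ multiply the result by $\delta H^{\delta-1}$, and for the complement multiply it by $\delta H^{-\delta-1}$. Integration over $H\in(0,\infty)$ yields, for $q=2\pm\delta$,
\[
 \sum_cg^2(\M g)^{q-2}\le C\sum_c\|h\|_c^2(\M g)^{q-2}+C\delta\|g\|_{\ell^q}^q ,
\]
with $C$ independent of $\delta\le1/2$. All sums are finite because $g$ has finite support.

The left-hand side is at least $\|g\|_{\ell^q}^q/C$. For $q>2$ this follows from $g\le\M g$. For $q<2$ it follows from the maximal theorem and H\"older's inequality
\[
 \sum g^q\le\Big(\sum g^2(\M g)^{-\delta}\Big)^{q/2}\Big(\sum(\M g)^q\Big)^{\delta/2}.
\]
The first sum on the right-hand side is at most $C\|h\|_{(q)}^2\|g\|_{\ell^q}^\delta$ if $q>2$, and at most $\|h\|_{(q)}^q$ if $q<2$. For small $\delta$ the last term is absorbed, and we obtain $\|g\|_{\ell^q}\le C\|h\|_{(q)}$.
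\end{proof}

\section{Upper bound for the duality gap}\label{sec:upper}

Since $\J^\ominus_R(0)\ge0$, it suffices to prove Theorem \ref{thm:main} for $\J^*>0$ and large $R$. Fix an exact $X^0\in\X$ with $\J(X^0)\le2\J^*$, and put
\[
 k=\lfloor\tfrac18\log_2R\rfloor,\qquad K=2^k,\qquad N=k^2,\qquad w=k^2\lfloor R/k^4\rfloor .
\]
Thus $K^8\le R$. For large $R$, every factor $k^C$ is dominated by any fixed positive power of $K$. We also use that, for every box $B$,
\begin{align}\label{balls}
 \text{a ball of radius $n\le R$ contains at least $\tfrac12(n/R)^{d+1}\#B$ cells.}
\end{align}

\subsection{Patching local solutions in one box}

The mean of several local solutions is in general far from exact. We replace it by a random patchwork of these solutions, without changing it near the cuts.

Let $B$ be a box, $X_1,\dots,X_N\in\Sol(B)$ and $V_i=X_i-X^0$. Define $g_i(c)^2=\|V_i\|_c^2+\J_c(X^0)$ for the cells of $B$, and $g_i=0$ elsewhere. Put
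\[
 E=\avg_i\|g_i\|_{\ell^2}^2,\qquad h=(E/\#B)^{1/2},\qquad b(H)=H^2\avg_i\#\{\M g_i>H/C_1\}+E/k .
\]

\begin{proposition}\label{prop:patch}
Let $R$ be large, $E>0$ and $Kh\le H<K^2h$. There are a function $\chi:B\to[0,1]$, equal to one outside $\Gamma_{3w}$, and the following random objects:
\begin{itemize}
\item a field $W\in\X$ that vanishes outside $B$;
\item a field $P$ on $B$ that agrees on each cell with one of $X^0,X_1,\dots,X_N$;
\item a set $\mathcal O$ of cells of $B$;
\item indices $i_*$ and $\iota(c)$, each uniformly distributed in $\{1,\dots,N\}$.
\end{itemize}
They satisfy $W+\chi\avg_iV_i=P-X^0+\Res_1+\Res_2$ in $B$, and
\begin{gather}
 \|\Res_1\|_c\le CH\one_{\mathcal O}(c),\qquad H^2\,\EE\#\mathcal O\le2b(H),\qquad\EE\|\Res_2\|_B^2\le CE/k^2,\label{p1}\\
 \EE\J_B(P)\le\avg_i\J_B(X_i)+\J_{B\cap\Gamma_{3w}}(X^0)+2b(H),\label{p2}\\
 \J_c(P)^{1/2}\le C\big(g_{i_*}(c)+g_{\iota(c)}(c)\big).\label{p3}
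\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: truncation.} Take a smooth function $\chi_0$ on $B$ that equals one outside $\Gamma_w$, vanishes within distance $w/2$ of the cuts, and has $|\nabla_{x,t}\chi_0|\le C/w$. If $\supp\chi_0\subset Q$, subtract from the potential $v_i$ of $V_i$ its mean over $B$. Otherwise $v_i$ vanishes on a fraction at least $c_\Omega(w/R)^d$ of $B$, by \eqref{thick}. In both cases Proposition \ref{prop:poincare} gives $\|v_i\|_B\le k^CR\|V_i\|_B$.

Let $\widetilde V_i=\chi_0\star V_i\in\X$, with potential $\widetilde v_i$, and let $\widetilde g_i(c)=\max\{g_i(c),\|\widetilde V_i\|_c\}$. Then $\|\widetilde g_i\|_{\ell^2}^2\le k^CE$. Moreover, $\widetilde V_i=V_i$ in $B\setminus\Gamma_w$, and $\widetilde g_i=g_i$ outside $B\cap\Gamma_w$. Proposition \ref{prop:trunc}, applied to $\widetilde V_i$, $\widetilde g_i$ and $H$, provides $O_i$, $O_i^+$, $V_i^H$, $v_i^H$ and $f_i$.

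A ball that is centred in $B\setminus\Gamma_{2w}$ and meets $\Gamma_w$ has radius at least $w$. By \eqref{balls}, the mean of $\widetilde g_i$ over it is at most $k^Ch<H/C_1$. Therefore
\begin{align}\label{inside}
 O_i^+\cap(B\setminus\Gamma_{2w})\subset\{\M g_i>H/C_1\}.
\end{align}
The maximal theorem gives $\#O_i\le k^CK^{-2}\#B$. By \eqref{balls} we may use Proposition \ref{prop:trunc}(c) with $n=\lceil RK^{-1/(d+1)}\rceil$, so that
\begin{align}\label{badsmall}
 \|\widetilde v_i-v_i^H\|\le k^CRK^{-1/(d+1)}E^{1/2}.
\end{align}

\emph{Step 2: lamination.} Put $\ell=K^7h$. Choose $\alpha_1,\dots,\alpha_N\in[0,\ell)$ and $n_*,i_*\in\{1,\dots,N\}$ independently and uniformly. For $\xi\in\mathbb R^N$ define
\[
 \Theta(\xi)=\min\Big\{\theta\in\mathbb R:\ \sum_{i=1}^N\Big\lfloor\frac{\theta-\xi_i-\alpha_i}\ell\Big\rfloor\ge n_*\Big\}.
\]
The function $\Theta$ is nondecreasing in each variable and commutes with adding a common constant to all variables. Hence it is $1$-Lipschitz in the maximum norm. It satisfies $|\Theta(\xi)-\avg_i\xi_i|\le3\ell$, and its value lies in one of the progressions $\xi_i+\alpha_i+\ell\mathbb Z$.

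For a fixed $\xi$ these progressions are almost surely disjoint. The $N$ choices of $n_*$ then give $N$ consecutive points of their union, one from each progression. Let $f=(f_1,\dots,f_N)$, and let $\iota(c)$ be the index of the progression that contains $\Theta(f(c))$. We have just seen that $\iota(c)$ is uniformly distributed.

The function $\varphi(c)=\Theta(f(c))-\Theta(0)$ is $C_2H$-Lipschitz and vanishes on the outer cells. Hence
\[
 V^\sharp=G\I\varphi+\sum_i(\I\one_{\{\iota=i\}})\star(V_i^H-G\I f_i)
\]
belongs to $\X$. Let $v^\sharp$ be its potential. On each cell at most $3^{d+1}$ terms of the sum are nonzero. Proposition \ref{prop:trunc}(b) therefore gives
\begin{align}\label{sharp}
 \|V^\sharp\|_c\le CH,\qquad\|v^\sharp-\avg_iv_i^H\|_c\le C\ell .
\end{align}

Call $c$ \emph{regular} if the points $f_i(c)+\alpha_i+m\ell$ with different pairs $(i,m)$ are more than $2C_2H$ apart. A cell is irregular with probability at most $CN^2H/\ell$. Consequently,
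\begin{align}\label{irregular}
 H^2\,\EE\#\{\text{irregular cells of }B\}\le Ck^4E/K\le E/k .
\end{align}
Let $c$ be regular and $c'$ a neighbour, and write $\Theta(f(c'))=f_i(c')+\alpha_i+m\ell$. The point $f_i(c)+\alpha_i+m\ell$ lies within $2C_2H$ of $\Theta(f(c))$, and so it equals $\Theta(f(c))$. Thus $\iota$ and $\varphi-f_{\iota(c)}$ are constant on the neighbours of $c$. We conclude that
\begin{align}\label{regular}
 V^\sharp=V^H_{\iota(c)}\quad\text{on every regular cell }c .
\end{align}

\emph{Step 3: the patchwork.} The large values are taken from a single solution. Set
\[
 U=V^\sharp+\widetilde V_{i_*}-V_{i_*}^H\in\X .
\]
On the cells $c$ of $B\setminus\Gamma_{2w}$ define
\[
 P'=\begin{cases}X_{i_*}&\text{if }c\in O_{i_*},\\ X_{\iota(c)}&\text{if }c\notin O_{i_*}\cup O_{\iota(c)},\\ X^0&\text{otherwise}.\end{cases}
\]
Let $\mathcal O$ consist of those cells of $B\setminus\Gamma_{2w}$ that are irregular or lie in $O_{i_*}^+\cup O_{\iota(c)}^+$. By \eqref{inside} and \eqref{irregular} we have $H^2\EE\#\mathcal O\le2b(H)$. We claim that
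\begin{align}\label{UP}
 \|U-(P'-X^0)\|_c\le CH\one_{\mathcal O}(c).
\end{align}
Outside $\mathcal O$, both $U$ and $P'-X^0$ equal $V_{\iota(c)}$, by \eqref{regular} and Proposition \ref{prop:trunc}(a). On $O_{i_*}$ their difference is $V^\sharp-V_{i_*}^H$. Outside $O_{i_*}$ each of them has norm at most $CH$, because $\|V_i\|_c\le H$ for $c\notin O_i$. This proves \eqref{UP}.

In the third case of the definition of $P'$ we have $c\in\mathcal O$ and $\J_c(X^0)\le g_{i_*}(c)^2\le H^2$. Since $i_*$ and $\iota(c)$ are uniformly distributed,
\begin{align}\label{costcell}
 \EE\J_c(P')&\le\avg_i\one_{O_i}(c)\J_c(X_i)+\avg_i(1-\one_{O_i}(c))\J_c(X_i)+H^2\,\EE\one_{\mathcal O}(c)\notag\\
 &=\avg_i\J_c(X_i)+H^2\,\EE\one_{\mathcal O}(c).
\end{align}

\emph{Step 4: cut-off.} Divide $B\cap(\Gamma_{3w}\setminus\Gamma_{2w})$ into $k^2$ nested layers, each $\lfloor R/k^4\rfloor$ cells thick. One of them, say $S$, satisfies $\avg_i\sum_{c\subset S}g_i(c)^2\le E/k^2$. Let $B'$ be the part of $B$ enclosed by $S$. Choose $\chi$ equal to one on $B'$ and zero outside $B'\cup S$, with $|\nabla_{x,t}\chi|\le Ck^4/R$. Put
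\[
 W=\chi\star(U-\avg_i\widetilde V_i),\qquad P=P'\ \text{ on }B',\qquad P=X^0\ \text{ on }B\setminus B'.
\]
The field $U-\avg_i\widetilde V_i$ has norm at most $k^CK^2E^{1/2}$ on $B$. Its potential is
\[
 (v^\sharp-\avg_iv_i^H)+(\widetilde v_{i_*}-v_{i_*}^H)-\avg_i(\widetilde v_i-v_i^H).
\]
By \eqref{sharp}, \eqref{badsmall} and $K^7\le R/K$, this has norm at most $k^CRK^{-1/(d+1)}E^{1/2}$ on $B$. Thus \eqref{star} gives $\|W-\chi(U-\avg_iV_i)\|_B\le E^{1/2}/k$. The asserted identity holds with
\[
 \Res_1=\chi\big(U-(P'-X^0)\big),\qquad\Res_2=\one_S\chi(P'-X^0)+W-\chi(U-\avg_iV_i).
\]
Now \eqref{p1} follows from \eqref{UP} and the choice of $S$, and \eqref{p2} follows from \eqref{costcell}. Finally, \eqref{p3} holds because $\J_c(X^0)+\J_c(X_i)\le Cg_i(c)^2$.
\end{proof}

\subsection{Assembling a global solution}

Let $\Sol_s$ be the set of fields on $Q$ whose restriction to every $B\in\mathcal B_s$ lies in $\Sol(B)$.

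\begin{proposition}\label{prop:round}
Let $R$ be large, $\overline X\in\X$, and $X_{s,i}\in\Sol_s$ for $0\le s<R$ and $1\le i\le N$. Put
\[
 A=\avg_{s,i}\J(X_{s,i}),\qquad\overline X_s=\avg_iX_{s,i},\qquad\Delta^2=\avg_s\|\overline X_s-\overline X\|^2 .
\]
If $A\le2\J^*$ and $\Delta^2\le4\J^*$, then, with a constant $C_3\ge1$,
\[
 \J^*\le A+C_3\sqrt{\J^*}\,\Delta+C\J^*/k .
\]
\end{proposition}

\begin{proof}
For $B\in\mathcal B_s$ form $g_i$, $E_B$, $h_B$ and $b_B$ from the fields $X_{s,i}$. By \eqref{coercive},
\[
 \avg_s\sum_{B\in\mathcal B_s}E_B+\|\overline X-X^0\|^2\le C\J^* .
\]
Choose $s\in\{0,\dots,R-1\}$ and $\kappa\in\{0,\dots,k-1\}$ independently and uniformly, and let
\[
 \mathcal H_\kappa=\{2^m:\ m\in\kappa+k\mathbb Z\}.
\]
For each $B\in\mathcal B_s$ with $E_B>0$, apply Proposition \ref{prop:patch} with the unique $H_B\in\mathcal H_\kappa\cap[Kh_B,K^2h_B)$. On the other boxes take $W=0$, $P=X^0$, $\chi=1$ and $\mathcal O=\emptyset$. As $\kappa$ varies, $H_B$ takes $k$ different dyadic values. Since
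\[
 \sum_{H\in2^{\mathbb Z}}H^2\#\{\M g_i>H/C_1\}\le C\|\M g_i\|_{\ell^2}^2\le C\|g_i\|_{\ell^2}^2,
\]
the mean of $b_B(H_B)$ over $\kappa$ is at most $CE_B/k$.

We use the letters $P$, $\chi$, $g_i$, $\Res_1$ and $\Res_2$ also for the objects assembled from all boxes of $\mathcal B_s$. The field $X=\overline X+\sum_BW_B$ belongs to $\X$, and
\[
 X=P+\Res_1+\Res_3,\qquad\Res_3=\Res_2+(1-\chi)(\overline X-X^0)+\chi(\overline X-\overline X_s).
\]
By \eqref{shifts}, a cell lies in $\Gamma_{3w}$ with probability at most $C/k^2$. Let $n_H$ be the total number of cells in the sets $\mathcal O_B$ with $H_B=H$. Then \eqref{p1} and \eqref{p2} yield
\begin{align}\label{means}
 \EE\J(P)\le A+\frac{C\J^*}k,\qquad\EE\|\Res_1\|^2+\EE\sum_HH^2n_H\le\frac{C\J^*}k,\qquad\EE\|\Res_3\|^2\le C\Big(\frac{\J^*}{k^2}+\Delta^2\Big).
\end{align}

The patchwork $P$ is exact, so the defect of $X$ satisfies $|r|\le C(|\Res_1|+|\Res_3|)$. Let $\Res_{1,H}$ be the part of $\Res_1$ on the boxes with $H_B=H$. Split $r=r'+\sum_Hr_H$ with $|r'|\le C|\Res_3|$ and $|r_H|\le C|\Res_{1,H}|$. With the operator of Proposition \ref{prop:correct}, put
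\[
 Y'=\Res_3+\mathcal Tr',\qquad Y_H=\Res_{1,H}+\mathcal Tr_H .
\]
Then $P+Y'+\sum_HY_H$ is an exact field in $\X$, and
\begin{align}\label{YH}
 \sum_c\|Y_H\|_c^{2\pm\delta}\le CH^{2\pm\delta}n_H .
\end{align}
Expanding the quadratic functional $\J$ and using the $L^2$ bound for $\mathcal T$, we obtain
\begin{align}\label{expand}
 \J^*\le\J(P)+C\J(P)^{1/2}\|\Res_3\|+C\big(\|\Res_1\|^2+\|\Res_3\|^2\big)+C\sum_{H\in\mathcal H_\kappa}\sum_c\J_c(P)^{1/2}\|Y_H\|_c .
\end{align}
By \eqref{means}, the first three terms together have expectation at most $A+C\sqrt{\J^*}\Delta+C\J^*/k$.

For the last term, the Cauchy--Schwarz inequality would give only the order $k^{-1/2}$. We use instead that, for $\alpha,\beta\ge0$,
\[
 \alpha\beta\le\phi_H(\alpha)+H^{-\delta}\beta^{2+\delta}+H^\delta\beta^{2-\delta},\qquad\phi_H(\alpha)=\alpha^2\min\{\alpha/H,\,H/\alpha\}^{\delta/2}.
\]
This is Young's inequality for $(\alpha/H)(\beta/H)$, with the exponent $2+\delta$ on $\beta/H$ if $\alpha\ge H$, and $2-\delta$ otherwise. By \eqref{p3} and \eqref{YH}, the last term of \eqref{expand} is at most
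\[
 C\sum_{H\in\mathcal H_\kappa}\sum_c\big(\phi_H(g_{i_*}(c))+\phi_H(g_{\iota(c)}(c))\big)+C\sum_HH^2n_H ,
\]
where $i_*$ is the index chosen in the box that contains $c$. Given $s$ and $\kappa$, both indices are uniformly distributed, and the numbers $g_i(c)$ do not depend on $\kappa$. Every dyadic $H$ belongs to $\mathcal H_\kappa$ with probability $1/k$, and $\sum_{H\in2^{\mathbb Z}}\phi_H(\alpha)\le C\alpha^2$. So the first sum has expectation at most $Ck^{-1}\avg_s\sum_BE_B\le C\J^*/k$. The second is bounded by \eqref{means}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\beta=C_3\sqrt{\J^*}$. The multipliers form the orthogonal complement of the families $(X,\dots,X)$ with $X\in\X$. Let $\pi=(\pi_s)$ range over the families of finitely supported probability measures $\pi_s$ on $\Sol_s$. The function
\[
 (\pi,Z)\mapsto\avg_s\int\big(\J(X)-\langle Z_s,X\rangle\big)\,d\pi_s(X)
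\]
is affine in both arguments and weakly continuous in $Z$. Its infimum over $\pi$ is $\J_R^\ominus(Z)$. The multipliers with $\|Z\|\le\beta$ form a weakly compact convex set. The minimax theorem \cite{Fan} therefore gives
\[
 D:=\max_{\|Z\|\le\beta}\J^\ominus_R(Z)=\inf_{\pi,\ \overline X\in\X}\Big[\avg_s\int\J\,d\pi_s+\beta\Big(\avg_s\Big\|\int X\,d\pi_s-\overline X\Big\|^2\Big)^{1/2}\Big].
\]
Choose $\pi$ and $\overline X$ for which the bracket is at most $D+\J^*/k\le2\J^*$. By \eqref{coercive}, the variances of the $\pi_s$ have mean at most $C\J^*$.

Following Maurey's sampling argument, replace each $\pi_s$ by the empirical measure of $N=k^2$ independent samples $X_{s,i}$. In expectation the bracket grows by at most $C\beta\sqrt{\J^*}/k$. Hence some choice of samples satisfies
\[
 A+\beta\Delta\le D+C\J^*/k .
\]
For large $R$ the right-hand side is at most $2\J^*$, so Proposition \ref{prop:round} applies. It gives $\J^*\le D+C\J^*/k$, which is the assertion. \qed

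\section{Sharpness of the estimate}\label{sec:sharp}

Both examples in this section have $d=2$, $\sigma=1$, an arbitrary period and time-independent data. The domain is a disc about the origin, with polar coordinates $(r,\theta)$. For a function $p\in H^1_0(\Omega)$ we choose $a_0\in L^2$ with $-\nabla\cdot a_0=p$, and we set
\[
 a(x,e)=a_0(x)+2e+b(x,e),\qquad g_d=2\nabla p .
\]
Here $b(x,\cdot)$ will be $1$-Lipschitz, so that $\underline\nu=1$ and $\overline\nu=3$ are admissible. The field $X_0=(0,a_0,p)$ lies in $\X$. Put $\J_0=\J(X_0)$. Testing \eqref{state} with $p$ shows that every solution satisfies
\begin{align}\label{identity}
 \J(y,u)=\J_0+\int_Q\Big(\frac12|\nabla y|^2+\nabla p\cdot b(\nabla y)+\frac12(u-p)^2\Big).
\end{align}

Suppose that for every box there is a field $V_B$ with $X_0\pm V_B\in\Sol(B)$. Each infimum in \eqref{minorant} is at most the mean of the values at these two fields. The multiplier terms then add up to $\langle\avg_sZ_s,X_0\rangle=0$. Writing $V_B=(e_B,\tau_B,u_B)$, we get
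\begin{align}\label{relaxed}
 \sup_Z\J_R^\ominus(Z)\le\J_0+\frac12\avg_s\sum_{B\in\mathcal B_s}\big(\|e_B\|_B^2+\|u_B\|_B^2\big).
\end{align}

\subsection{The scalar equation}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For every integer $R\ge2$ and every $T>0$ there is a problem on a disc in $\mathbb R^2$, with $\lambda=\sigma=\underline\nu=1$, $\overline\nu=3$ and a flux that is a gradient with respect to $e$, such that $\J^*>0$ and
\[
 \sup_Z\J^\ominus_R(Z)\le\Big(1-\frac c{\log R}\Big)\J^* .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Let $\Omega=\{r<4R\}$. Fix $\varphi\in C^\infty(\mathbb R^2)$ with $\varphi=\cos\theta$ for $r\ge1$. Define
\[
 \Sigma(x)=\{\pm\nabla\varphi(x)\}\quad\text{for }1<r<2R,\qquad\Sigma(x)=\{0,\pm\nabla\varphi(x)\}\quad\text{for }r>2R .
\]
The elements of $\Sigma(x)$ have no radial component, and their length is at most $1/r$. Let $e_r$ be the radial component of $e$, and put
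\[
 D(e)=\dist(e,\Sigma(x)),\qquad\widetilde D(e)=\Big(\sum_{\xi\in\Sigma(x)}|e-\xi|^{-2}\Big)^{-1/2},\qquad F(e)=e_r\widetilde D(e),
\]
with $\widetilde D=0$ on $\Sigma(x)$. We have $D/\sqrt3\le\widetilde D\le D$, $|\nabla_e\widetilde D|\le C$, $|\nabla_e^2\widetilde D|\le C/D$ and $|e_r|\le D$. Hence $\nabla_eF$ is $C$-Lipschitz, and $|\nabla_eF|\le CD$. Since $\widetilde D$ increases with $|e_r|$, we also have $\partial F/\partial e_r\ge D/\sqrt3$.

Let $\epsilon>0$ be a small and $\Lambda>0$ a large absolute constant, to be fixed below. Set $b=0$ and $D=0$ for $r<1$. For $r>1$ define $b$ and a radial function $p$ by
\[
 b=\epsilon(-1)^{\lfloor r\rfloor}\nabla_eF,\qquad p'(r)=(-1)^{\lfloor r\rfloor}\frac{\sqrt3(\Lambda+1)}{\epsilon r},\qquad p(4R)=0 .
\]
Extend $p$ continuously by a constant for $r<1$. The alternating sign gives $|p|\le C(\Lambda+1)/(\epsilon\max\{r,1\})$. Hence $\J_0\le C(\epsilon,\Lambda)\,T\log R$.

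\emph{Step 2: the minorant.} The function $b$ vanishes on $\Sigma(x)$. On boxes contained in $Q$ we may therefore take $V_B=(\nabla\varphi,2\nabla\varphi,-2\Delta\varphi)$. All other boxes lie in $\{r>2R\}$, and there we take $V_B=0$. Put $I_0=\frac12\int_{1<r<2R}|\nabla\varphi|^2\le C\log R$. Since $\Delta\varphi\in L^2(\mathbb R^2)$, estimate \eqref{relaxed} gives
\begin{align}\label{dual}
 \sup_Z\J_R^\ominus(Z)\le\J_0+T(I_0+C_4),
\end{align}
where $C_4$ depends only on $\varphi$.

\emph{Step 3: the minimum.} If $\xi\in\Sigma(x)$ is nearest to $e$, then $\frac12|e|^2\ge\frac12|\xi|^2-D/r+\frac12D^2$. Moreover, $\nabla p\cdot b\ge(\Lambda+1)D/r$. With $D=D(\nabla y)$, identity \eqref{identity} yields
\[
 \J(y,u)\ge\J_0+TI_0+\int_Q\Big(\frac{\Lambda D}r+\frac{D^2}2+\frac{(u-p)^2}2\Big).
\]
We show that the integral is at least $T(C_4+1)$. Suppose that it is not. Let $z\in\V$ solve $\partial_tz-2\Delta z=u-p$. As $\Omega$ is convex, $\|\nabla^2z\|\le\|\Delta z\|\le\|u-p\|$. The energy estimate gives $\|\nabla(y-z)\|\le\|b(\nabla y)\|\le C\epsilon\|D\|$. Hence there is a time at which
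\begin{align}\label{time}
 \Lambda\int_\Omega\frac Dr\,dx+\|\nabla^2z\|_\Omega^2+\epsilon^{-2}\|\nabla(y-z)\|_\Omega^2\le C_5 ,
\end{align}
with $C_5$ independent of $\epsilon$, $\Lambda$, $R$ and $T$. We fix this time.

On the sector $S=\{1<r<2,\ \pi/4<\theta<3\pi/4\}$ the vector $\nabla\varphi$ is bounded away from zero. An $H^1(S)$ vector field with values in $\{\pm\nabla\varphi(x)\}$ thus equals $\nabla\varphi$ or $-\nabla\varphi$ on all of $S$. By \eqref{time}, $\nabla z$ is bounded in $H^1(S)$, and $\int_SD(\nabla z)\le C(\epsilon+1/\Lambda)$. Rellich's theorem now shows that $\min_\pm\|\nabla y\pm\nabla\varphi\|_{L^1(S)}$ is as small as we wish if $\epsilon+1/\Lambda$ is small enough, independently of $R$ and $T$.

Fix a smooth $\psi\ge0$ with support in $(\pi/4,3\pi/4)$ and $\int\psi\sin\theta\,d\theta=1$. Put
\[
 m(r)=\int\psi\,\partial_\theta y\,d\theta=-\int\psi'y\,d\theta .
\]
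By the preceding paragraph, $|m(r_1)|\ge1/2$ for some $r_1\in(1,2)$. The boundary condition gives $m(4R)=0$. On the other hand, $|\partial_ry|\le D$, so that
\[
 \frac12\le\int_1^{4R}|m'|\,dr\le C\int_\Omega\frac Dr\,dx\le\frac{CC_5}\Lambda .
\]
This is a contradiction for large $\Lambda$. Therefore $\J^*$ exceeds the right-hand side of \eqref{dual} by at least $T$. Since that right-hand side is at most $CT\log R$, the theorem follows.
\end{proof}

\subsection{Systems}

The problem and the minorant \eqref{minorant} make sense for vector-valued states and controls. In that setting Theorem \ref{thm:main} fails.

\begin{proposition}\label{prop:systems}
For every integer $R\ge2$ there is a problem with an $\mathbb R^2$-valued state on a disc in $\mathbb R^2$, with $\lambda=\sigma=\underline\nu=1$ and $\overline\nu=3$, such that $\J^*>0$ and $\sup_Z\J^\ominus_R(Z)\le\frac{47}{48}\J^*$.
\end{proposition}

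\begin{proof}
Take $\Omega=\{r<20R\}$ and $p=(3\dist(r,2\mathbb Z),0)$. Then $\J_0\le\frac{45}2|Q|$. Let $\Sigma=\{\pm\mathrm{Id}\}$ for $r<18R$ and $\Sigma=\{0,\pm\mathrm{Id}\}$ elsewhere. Put $D=\dist(e,\Sigma)$ in the Frobenius norm and $b=D\nabla p/3$. The states $\pm x$ on the boxes contained in $Q$, and zero on the others, give $\sup_Z\J_R^\ominus(Z)\le\J_0+|Q|$ in \eqref{relaxed}.

For $2\times2$ matrices we have $\frac12|e|^2+\det e\ge\frac12(\operatorname{tr}e)^2\ge0$. Where $r<18R$, moreover,
\[
 \tfrac12(\operatorname{tr}e)^2\ge2|\operatorname{tr}e|-2\ge2-3D .
\]
Since $\nabla p\cdot b=3D$ and $\int_\Omega\det\nabla y=0$, identity \eqref{identity} gives $\J^*\ge\J_0+2(\frac9{10})^2|Q|\ge\J_0+\frac32|Q|$.
\end{proof}

\section{Computation of the lower bounds}\label{sec:comp}

The problems on the boxes are still nonconvex and infinite-dimensional. We now assume that $a=\nabla_e\Phi$, as is the case for a material law $\nu(x,|e|)e$. A \emph{linear solve} is the minimization of $\frac12\|V\|^2-l(V)$ over $\X$ or $\X(B)$, for a given bounded linear functional $l$. The space $\X(B)$ is closed by Proposition \ref{prop:poincare}. Solves, integrals, and pointwise evaluations of $\Phi$, its conjugate $\Phi^*$ and their gradients are assumed to be exact.

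\begin{theorem}\label{thm:comp}
Let $a=\nabla_e\Phi$ and $0<\varepsilon<1$. There are $R$ and $n$, depending only on $\varepsilon$, $d$, the contrasts and $c_\Omega$, such that a number in $[(1-\varepsilon)\J^*,\J^*]$ can be computed from the solution of one strongly monotone system, at most $n$ linear solves on $Q$, and at most $n$ linear solves on each box.
\end{theorem}

\begin{proof}
\emph{Step 1: a reference field.} As in \eqref{system}, solve
\[
 \sigma\partial_ty-\nabla\cdot a(\nabla y)+p=0,\qquad\sigma\partial_tp-\nabla\cdot(\nabla y-\mu\nabla p-g_d)=0,
\]
and put $X^0=(\nabla y,a(\nabla y),-p)$. Let $(y',u')$ be any solution of \eqref{state}, and let $z=y-y'$. Subtract its state equation from the first equation, and test with $p$ and $z-\mu p$. By \eqref{algebra}, $\|\nabla z\|^2+\|p\|^2\le C\J(y',u')$. Hence $E=\J(X^0)$ satisfies $\J^*\le E\le C\J^*$.

\emph{Step 2: a penalized minorant.} Let $R$ be large, $M=\sqrt R$ and $\gamma=2(d+1)/R$. As in \cite{Repin}, we measure the defect by $\mathcal D(X)=\Phi(e)+\Phi^*(\tau)-e\cdot\tau$. It lies between $|\tau-a(e)|^2/(2L)$ and $|\tau-a(e)|^2/2$. For $B\in\mathcal B_s$ and $V\in\X(B)$ put
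\[
 \Psi_B(V)=\int_{B\cap Q}\Big((j+M\mathcal D)(X^0+V)+M(\one_{\Gamma_1}-\gamma)|V|^2-Z_s\cdot V\Big),
\]
and let $\widetilde\J(Z)=\avg_s\sum_B\inf\Psi_B$. By \eqref{shifts}, $\widetilde\J(Z)\le\J^*$ for every multiplier.

Set $\varrho_B^2=\J_B(X^0)+\|Z_s\|_B^2$, and let $r$ be the defect of $X^0+V$. Since $|V|^2\le C(j(X^0+V)+j(X^0)+|r|^2)$ and $M\gamma$ is small,
\begin{align}\label{sublevel}
 \Psi_B(V)\le\Psi_B(0)\quad\text{implies}\quad\|V\|_B^2+M\|r\|_B^2\le C\varrho_B^2 .
\end{align}
Solving \eqref{system} with $e$ and $h=r$ extended by zero gives a field in $\Sol(B)$ within distance $C\|r\|_B$ of $X^0+V$. It follows that $\widetilde\J(Z)\ge\J_R^\ominus(Z)-CR^{-1/4}(E+\|Z\|^2)$. By Theorem \ref{thm:main} we can fix $R$ so that the supremum of $\widetilde\J$ over the multipliers with $\|Z\|^2\le CE$ is at least $(1-\varepsilon/2)\J^*$. Constants $C_R$ may now also depend on $R$.

\emph{Step 3: the nonconvexity has bounded rank.} In this step all norms refer to $B$. Let $V=(e,\tau,u)\in\X(B)$ have potential $v$ with mean $\overline v$. Take a smooth $\chi:B\to[0,1]$ that equals one outside $\Gamma_1$ and vanishes within distance $1/2$ of the cuts. Put $v'=v-\overline v$ if $\supp\chi\subset Q$, and $v'=v$ otherwise. By \eqref{thick} and Proposition \ref{prop:poincare}, $\|v'\|\le C_R\|v-\overline v\|\le C_R\|V\|$. Testing \eqref{balance} with $\chi v'$, after mollification in time, gives
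\[
 M\Big|\int\chi\,e\cdot\tau\Big|=M\Big|\int\big(\chi uv'-v'\tau\cdot\nabla\chi+\tfrac12\sigma v'^2\partial_t\chi\big)\Big|\le C_R\|v-\overline v\|\,\|V\| .
\]
Let $\Pi$ be the $L^2$ projection onto piecewise constants on cylinders of side $\eta$ and duration at most $\eta^2$. Proposition \ref{prop:poincare} gives $\|v-\Pi v\|\le C\eta\|V\|$. For small $\eta=\eta(R)$, the right-hand side above is therefore at most $\frac14\|V\|^2+\|\mathcal KV\|^2$, where $\mathcal KV=C_R(\Pi v-\overline v)$. The rank and the norm of $\mathcal K$ are at most $C_R$. So the quadratic form
\[
 -M\int e\cdot\tau+M\|\one_{\Gamma_1}V\|^2+\tfrac14\|V\|^2+\|\mathcal KV\|^2
\]
is nonnegative, and hence convex. For $M\ge L$ and $M\gamma\le1/4$, the functional $\Psi_B(V)+M\int e\cdot\tau-M\|\one_{\Gamma_1}V\|^2-\frac14\|V\|^2$ is convex too, because $\Phi$ and $\Phi^*$ are strongly convex with moduli $1$ and $1/L$. Consequently,
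\[
 \Psi_{B,\xi}(V)=\Psi_B(V)+\|\mathcal KV-\xi\|^2
\]
is convex for every $\xi$, and its gradient is $C_R$-Lipschitz.

\emph{Step 4: minimization and ascent.} Let $\vartheta>0$. Let $\xi$ range over a $\vartheta\varrho_B$-net of the ball of radius $C_R\varrho_B$ in the range of $\mathcal K$. The size of the net is bounded in terms of $C_R$ and $\vartheta$. For each $\xi$ perform $m$ gradient steps from $V_0=0$, each of which is one linear solve. The standard estimate for this method \cite{Beck} reads
\[
 \Psi_{B,\xi}(V_m)\le\Psi_{B,\xi}(V)+C_R\|V\|_B^2/m\qquad\text{for all }V .
\]
Take $m\ge C_R\vartheta^{-2}$. By \eqref{sublevel}, the best of the resulting fields and the zero field minimizes $\Psi_B$ up to $2\vartheta^2\varrho_B^2$.

For $\|Z\|^2\le CE$ we thus obtain a lower bound for $\widetilde\J(Z)$ with error at most $C\vartheta^2E$. The negative of the assembled family of fields is a $C\vartheta^2E$-supergradient of the concave functional $\widetilde\J$, and its norm is at most $C\sqrt E$. Projection onto the multipliers requires one linear solve on $Q$. After $C\vartheta^{-4}$ steps of the projected supergradient method \cite{Beck}, the best lower bound found is within $C\vartheta^2E$ of the supremum from Step 2. The choice $\vartheta^2=\varepsilon/C$ completes the proof.
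\end{proof}

\section{Conclusions and outlook}\label{sec:concl}

For scalar equations with strongly monotone Lipschitz flux, multipliers and problems on boxes of size $R$ certify the global minimum of the gradient tracking problem up to a relative error of order $1/\log R$. The estimate is uniform in the cost parameter, the period and the target. In two dimensions this is the exact worst-case order, so that a relative accuracy $\varepsilon$ can require boxes whose size is exponential in $1/\varepsilon$.

The method of Section \ref{sec:comp} searches a net whose dimension grows with $R$. It establishes a uniform bound on the work, but it is not a practical algorithm, and the discretization of its subproblems has not been analysed. The minorant \eqref{minorant} is valid for every $R$, and its performance for small boxes deserves numerical study. Other open questions are the optimal order for $d\ne2$, control constraints, regions of zero conductivity, and the vector-valued eddy current equations. Proposition \ref{prop:systems} shows that a result for the last of these would have to use their particular structure.

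\end{document}
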